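# A $\log^2 p$ sample size threshold for covariance-adaptive detection of a Gaussian mean change in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\le p$ independent $p$-variate Gaussian vectors, the maximum pairwise Bayes factor of Kim, Lee and Lin detects a mean change when the segment length times the largest squared standardized jump is of order $\log p$. At a particular covariance matrix, the detection boundary can be much lower. We find the order of the sample size needed to reach this boundary without knowing the matrix. Suppose there is at most one change, with a known minimum segment length. If $n\ge C\log^2p$, one randomized polynomial-time test attains the boundary within a universal factor at every positive definite covariance matrix. If $n=o(\log^2p)$, no test does. For covariance changes with segments of length at least $\log p$, no such gain exists: the order $\log p$ is necessary at every baseline whose correlations are bounded away from $\pm1$, even when that baseline is known.

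## 1 Introduction

Variables that are monitored together, such as asset returns or sensor readings, are usually correlated. Correlation can help in finding a change, because some variables carry information about the noise in others. Using it seems to require a good covariance estimate, which is hard to obtain when there are far more variables than observations.

Let $X_i\sim N_p(\mu_i,\Sigma)$, $i=1,\dots,n$, be independent, and call $i$ a change point if $\mu_i\ne\mu_{i-1}$. Suppose that every segment has at least $\delta$ observations, and that each change moves some coordinate by at least $\psi$ standard deviations. Kim, Lee and Lin (2024) treat this problem with the maximum pairwise Bayes factor (mxPBF) of Lee, Lin and Dunson (2021). For a window size $n_w\le\delta$ with $\log(n_w\vee p)=o(n_w)$, their signal condition is $n_w\psi^2\gtrsim\log(n_w\vee p)$, whatever $\Sigma$ is. They obtain a similar condition for covariance changes.

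We ask how far these conditions can be lowered at each individual $\Sigma$. The benchmark is the best test that knows $\Sigma$.

The existing theory covers several related settings. Jirak (2015) and Yu and Chen (2021) calibrate maximum-type statistics under unknown dependence. Hall and Jin (2010) and Cai, Liu and Xia (2014) gain power against sparse shifts when the dependence is known or has an estimable structure. Kotekal and Gao (2021) and Chhor, Mukherjee and Sen (2022) find minimax rates for particular known covariance matrices. For known covariance and general sets of shifts, Abdalla, Paouris and Vershynin (2026) give geometric bounds, and Theorem 2 of arXiv:2612.47594 relates the testing problem to the second moment of a mixture likelihood ratio. To our knowledge, no earlier test matches the maximum-norm benchmark at every unknown $\Sigma$ when $n\ll p$.

There are three contributions. First, we construct a test from learned Bayes factors that matches the benchmark for a single mean change, up to a constant, when $n\ge C\log^2p$ (Theorem 2.1). It extends to multiple changes at an extra logarithmic cost (Theorem 2.4). Second, we prove that the order $\log^2p$ is necessary (Theorem 2.3). Third, for covariance changes with $\delta\ge\log p$, we prove a lower bound of order $\log p/\delta$ at every baseline with correlations bounded away from $\pm1$ (Theorem 3.1).

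Section 2 treats the mean and Section 3 the covariance. Section 4 discusses limitations, and the appendix contains the proofs.

### 1.1 Notation

Throughout, $p\ge2$, $\Sigma=(\sigma_{ij})$ is positive definite, and $Z\sim N_p(0,\Sigma)$. The letters $c$ and $C$ denote positive universal constants, and $e_j$ is the $j$th coordinate vector. Tests may be randomized.

A coefficient vector $a\in\mathbb R^p$ is called a *score*. For scores $a,a'$ and a shift $\theta\in\mathbb R^p$, put
$$\langle a,a'\rangle=a^\top\Sigma a',\qquad |a|^2=\langle a,a\rangle,\qquad |\theta|_*^2=\theta^\top\Sigma^{-1}\theta,\qquad \|\theta\|_{\rm std}=\max_j|\theta_j|/\sigma_{jj}^{1/2}.$$
For a bounded function $q$, write $\bar q(\theta)=\mathbb Eq(\theta+Z)$.

## 2 Change point detection in mean structure

Let $\mathcal P(K_0,\delta,\psi^2,\Sigma)$ be the class of laws with $K_0$ change points, segments of length at least $\delta$, and jumps $\Delta$ satisfying $\|\Delta\|_{\rm std}\ge\psi$. The *total error* of a test at $\Sigma$ is its size under a constant mean plus its largest type II error over $\mathcal P(1,\delta,\psi^2,\Sigma)$.

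### 2.1 Testing the existence of a change point

The benchmark is the known-covariance radius
$$r(\Sigma)=\inf\Big\{r:\ \mathbb E\varphi(Z)+\sup_{\|\theta\|_{\rm std}\ge r}\mathbb E\{1-\varphi(\theta+Z)\}\le\tfrac1{100}\ \text{ for some test }\varphi\Big\}.$$
The shift $\Sigma e_1/\sigma_{11}^{1/2}$ shows that $r(\Sigma)\ge1$. The Bonferroni test shows that $r(\Sigma)\le9\sqrt{\log p}$.

We first build a *basic test* of $\theta=0$ from one vector $Y\sim N_p(\theta,\Sigma)$ and independent copies of $Z$, called reference vectors. Both will be contrasts of the data. Fix a sufficiently small universal $\eta\in(0,1/20]$ and set
$$T=\lceil4\eta^{-2}\log(100p)\rceil,\qquad b=\lceil\eta^{-8}T\rceil .$$
The test uses $5T+3$ batches of $b$ reference vectors, hence $O(\log^2p)$ vectors in total. The batch in current use is written $Z_1,\dots,Z_b$. Its empirical inner product is $\langle a,a'\rangle_{\rm e}=b^{-1}\sum_i(a^\top Z_i)(a'^\top Z_i)$.

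The first batch gives $u_j=e_j/|e_j|_{\rm e}$. For each power of two $s\in[1,18\sqrt{\log p}\,]$ we make a *run*, and all runs share the same batches. A run starts with scores $v_j=0$ and counters $m_j=0$, $j\le p$. It has $T$ rounds, each consisting of the following steps, with a new batch for every step.

1. Abort the run if some $|v_j|_{\rm e}^2>2T$. Otherwise set
$$A=\{j:\langle u_j,v_j\rangle_{\rm e}>3s\},\qquad \epsilon_j=\sqrt{2/(b-1)}\,|v_j|_{\rm e}.$$
2. Let $B(y)=\sum_{j\in A}e^{\eta^2m_j}\cosh(v_j^\top y)$, let $\tau$ be a median of $B(Z_1),\dots,B(Z_b)$, and put $q=\tau/(\tau+B)$. If $A$ is empty, put $q\equiv1$.
3. For $j\in A$, compute $W_j=\sum_i(v_j^\top Z_i)Z_i\big/\{\sum_i(v_j^\top Z_i)^2\}^{1/2}$.
4. Draw independent uniform variables $\omega_i$ on $[0,1]$. For $j\in A$, compute
$$g_j=-\frac1b\sum_{i=1}^b\nabla q\Big(\omega_i\epsilon_jW_j+\sqrt{1-\omega_i^2\epsilon_j^2}\,Z_i\Big).$$
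5. For $j\notin A$, add $\eta^3u_j/s$ to $v_j$. For $j\in A$, increase $m_j$ by one, and subtract $\eta g_j$ from $v_j$ provided that $|g_j|_{\rm e}^2\le8$ and $\langle g_j,v_j\rangle_{\rm e}\ge0$.

A run that was not aborted is *complete* if every $m_j\le T/2$ and, on one further batch, every $|v_j|_{\rm e}^2\le2T$. Select the complete run with the smallest $s$, and accept the null hypothesis if there is none. Let $q_t$ be the function $q$ from its round $t$. On the last batch, compute
$$Q_t=\frac1b\sum_{i=1}^bq_t\Big(\tfrac12Y+\tfrac{\sqrt3}2Z_i\Big).$$
Reject if
$$\frac1T\sum_{t=1}^T\log\frac1{Q_t}>6\qquad\text{or}\qquad\max_j|v_j^\top Y|>T.\tag{1}$$

The update follows the ideas of approachability (Blackwell, 1956) and multiplicative weights (Freund and Schapire, 1997). Two features allow a round to use only $O(\log p)$ observations. Step 3 turns one batch into a synthetic observation shifted along the unknown vector $\Sigma v_j$. Step 2 omits the normalizing factors $e^{-|v_j|^2/2}$, which one batch could not estimate accurately enough. As a result, $B$ is proportional to the Bayes factor for a prior on the shifts $\pm\Sigma v_j$ with weights $\exp(|v_j|^2/2+\eta^2m_j)$. These weights are never computed, but they are exactly the ones that the potential argument needs.

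**Theorem 2.1.** *Let $1\le\delta\le n/2$ and $0<\alpha\le1/2$.*

*(i) If $\delta\psi^2<r^2(\Sigma)$, every test has total error greater than $1/100$ at $\Sigma$, even if the test depends on $\Sigma$.*

*(ii) If $n\ge C\log(1/\alpha)\log^2p$, there is a polynomial-time test, depending only on $(n,p,\delta,\alpha)$, with the following property. At every $\Sigma$ its size is at most $\alpha$, and its type II error over $\mathcal P(1,\delta,\psi^2,\Sigma)$ is at most $\alpha$ whenever*
$$\delta\psi^2\ge C\log(1/\alpha)\,r^2(\Sigma).$$

Part (i) only identifies the benchmark. Part (ii) assumes no sparsity, rank or eigenvalue condition on $\Sigma$, and no sparsity of the jump. Liu, Gao and Samworth (2021) adapt to an unknown covariance for dense changes in the Euclidean norm, where three scalar functionals of $\Sigma$ suffice. Here the test also learns which combinations of the variables to examine.

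The next two elementary facts show that the benchmark can be well below $\log p$, and that changing the threshold of the mxPBF does not reach it.

**Proposition 2.2.** *(i) Let $\Sigma=FF^\top+D$, where $F$ has $d\ge1$ columns, $D\succeq0$, and $D_{jj}\le\gamma\sigma_{jj}$ for all $j$. Then $r^2(\Sigma)\le C(\sqrt d+\gamma\log p)$.*

*(ii) Let $p\to\infty$, $n_w\asymp n$ and $\log p=o(n)$, and let all correlations lie in $[-1/2,1/2]$. A single jump of standardized size $\psi$ in one coordinate, with $n\psi^2=o(\log p)$, changes the law of the mxPBF by $o(1)$ in total variation.*

The construction used for Theorem 2.3 gives matrices with correlations in $[-1/2,1/2]$, $d\asymp\log p$ and $\gamma\asymp1/\log p$. At these matrices, Theorem 2.1 lowers the required order of $\delta\psi^2$ from $\log p$ to $\sqrt{\log p}$.

The sample size in Theorem 2.1 cannot be reduced in order.

**Theorem 2.3.** *Let $p\ge C$, $1\le\delta\le n/2$ and $\delta\psi^2=(\log p)/50$. For every test there is a matrix $\Sigma$, with all correlations in $[-1/2,1/2]$ and*
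$$r^2(\Sigma)\le C\sqrt{n+\log p},$$
*at which the total error is at least $1/2$.*

Every test therefore loses a factor of order at least $\log p/\sqrt{n+\log p}$ at some $\Sigma$. This factor diverges when $n=o(\log^2p)$. For $n_w\asymp n\le p$, condition (A1) of Kim, Lee and Lin (2024) reads $\log p=o(n)$. In the range $\log p\ll n\ll\log^2p$, their order $\log p$ is thus unavoidable even over matrices whose benchmark is $o(\log p)$. Wang (2027) studies a related cost of covariance adjustment, for quadratic-form tests in spiked models.

### 2.2 Estimation of change points

Divide the sample into consecutive blocks $I_1,\dots,I_M$ of length $n_w$, where $M=\lfloor n/n_w\rfloor$. For $2\le l\le M-1$, put
$$Y_l=(2n_w)^{-1/2}\Big(\sum_{i\in I_{l+1}}X_i-\sum_{i\in I_{l-1}}X_i\Big).$$
Use $n_w-1$ orthonormal contrasts within $I_1$ as reference vectors. Apply the basic test to each $Y_l$, with its errors reduced to $\alpha/M$ by the majority vote in the proof of Theorem 2.1. Each maximal group of consecutive rejected blocks gives one estimated change point, namely its rounded midpoint.

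**Theorem 2.4.** *Let $0<\alpha\le1/2$ and $\Lambda=\log\{n/(\alpha n_w)\}$. Suppose that $C\Lambda\log^2p\le n_w\le\delta/4$ and $n_w\psi^2\ge C\Lambda\,r^2(\Sigma)$. Then, under every law in $\mathcal P(K_0,\delta,\psi^2,\Sigma)$ with change points $i_1<\dots<i_{K_0}$,*
$$\mathbb P\Big(\widehat K=K_0,\ \max_k|\widehat i_k-i_k|\le n_w\Big)\ge1-\alpha.$$

This is the accuracy in Theorem 2.2 of Kim, Lee and Lin (2024). For fixed $\alpha$ and bounded $n/n_w$, their factor $\log(n_w\vee p)$ is replaced by $r^2(\Sigma)$, at the price of a longer window.

## 3 Change point detectio n in covariance structure

Now let the observations have mean zero. Kim, Lee and Lin (2024) measure a covariance change by
$$\mathcal D(\Sigma,\Sigma')=\max_{i\le j}\frac{(\sigma_{ij}-\sigma'_{ij})^2}{\sigma_{ii}\sigma_{jj}+\sigma'_{ii}\sigma'_{jj}}.$$
Their sufficient condition has order $\log(n_w\vee p)/n_w$. It assumes bounds on the variances, and squared correlations of at most $1-c_0$. One might expect favorable correlations to help here as they do for the mean. Under this correlation bound, they do not.

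**Theorem 3.1.** *Let $\log p\le\delta\le n/2$, and let $\Sigma$ be any covariance matrix whose squared off-diagonal correlations are at most $1-c_0$, with $c_0\in(0,1]$. Let $P_{\Sigma'}$ be the Gaussian law in which the first $\delta$ observations have covariance $\Sigma'$ and the others have covariance $\Sigma$. Then every test $\varphi$ satisfies*
$$\mathbb E_{P_\Sigma}\varphi+\sup_{\Sigma'}\mathbb E_{P_{\Sigma'}}(1-\varphi)\ge\frac45,$$
*where the supremum is over $\Sigma\preceq\Sigma'\preceq2\Sigma$ with $\mathcal D(\Sigma,\Sigma')\ge c\,c_0^2\log p/\delta$.*

The lower bounds of Cai, Liu and Xia (2013), and of Kim, Lee and Lin (2024, Theorem 3.3), perturb a multiple of the identity. They therefore concern the worst case over baselines. Theorem 3.1 holds at each admissible baseline, with both the baseline and the location revealed. For fixed $c_0$ and $n_w\asymp\delta\le p$, the order of the mxPBF condition cannot be improved at any of them.

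## 4 Discussion

For a single Gaussian mean change, order $\log^2p$ observations are necessary and sufficient to match the known-covariance boundary at all $\Sigma$ simultaneously. Below that order we give only a lower bound on the loss. We also do not claim that the factor $\Lambda$ in Theorem 2.4 is optimal.

The constants in our construction are very large, so it establishes attainability and is not a practical recommendation. We report no numerical study. Gaussianity is used throughout, particularly for the synthetic observations.

## A Proofs of main results

### A.1 Analysis of the basic test

In Lemmas A.1–A.3, the constants $C$ do not depend on $\eta$, which is taken sufficiently small. Afterwards $\eta$ is fixed. We use four standard facts.

**(F1)** Let $a,a'$ be fixed before a batch is drawn. Then $|a|^2/2\le|a|_{\rm e}^2\le2|a|^2$ except with probability $2e^{-cb}$. The error $R=\langle a,a'\rangle_{\rm e}-\langle a,a'\rangle$ satisfies $\mathbb Ee^{\lambda R}\le\exp(2\lambda^2|a|^2|a'|^2/b)$ for $|\lambda||a||a'|\le b/4$. Taking $\lambda=\pm\eta^{-4}$ and using convexity gives
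$$\mathbb Ee^{|R|}\le1+C\eta^4\qquad\text{if }|a|^2|a'|^2\le16T.\tag{2}$$

**(F2)** Let $U_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$. For $0\le\rho\le1/2$ and $f\ge0$, reverse hypercontractivity (Borell, 1982) gives $\|U_\rho f\|_{-1}\ge\|f\|_{1/2}$. Hence $\mathbb E[1/U_\rho f(Z)]\le\{\mathbb Ef(Z)\}^{-2}$ when $0\le f\le1$.

**(F3)** The $|\cdot|_*$-distance from $Z$ to a closed set $D$ has second moment at most $4\log\{1/\mathbb P(Z\in D)\}$ (Maurey, 1991).

**(F4)** Gaussian convolution preserves log-concavity (Prékopa, 1973).

Say that an empirical squared norm *fails* if it is not within a factor two of the true one. Say that a median fails unless
$$\mathbb P\{B(Z)\le\tau\}\ge1/3\quad\text{and}\quad\mathbb P\{B(Z)\ge\tau\}\ge1/3.\tag{3}$$
Let $\mathcal G$ be the event that nothing fails in any run. By (F1), Hoeffding's inequality and a union bound over $O(pT\sqrt{\log p})$ estimates, $\mathbb P(\mathcal G)\ge0.99$.

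The first lemma shows that the score from Step 4 has bounded variance and responds to the synthetic shift. It also responds only weakly to any fixed shift that $q$ does not detect.

**Lemma A.1.** *Fix $q$ as in Step 2, with $\max_j|v_j|^2\le4T$. Let $|\vartheta|_*^2\le4T$ and $0<\epsilon\le3\eta^4$. For independent copies $Z_0,\dots,Z_b$ of $Z$ and independent uniform $\omega_i$, put*
$$g=-\frac1b\sum_{i=1}^b\nabla q\Big(\omega_i(\vartheta+\epsilon Z_0)+\sqrt{1-\omega_i^2\epsilon^2}\,Z_i\Big).$$
*Then:*

*(a) $\mathbb P(|g|>2)\le\eta^8$;*

*(b) $\mathbb E\{g^\top\vartheta-\bar q(0)+\bar q(\vartheta)\}^2\le C\eta^8$;*

*(c) $\mathbb E|g^\top\mu|\le C\{1-\log\bar q(\mu)\}$ for every fixed $\mu\in\mathbb R^p$.*

**Proof.** The function $q$ is even. It is log-concave because $\tau+B$ is a positive combination of exponentials of linear functions. Also $\nabla q=-q(1-q)\nabla\log B$, and $\nabla\log B$ lies in the convex hull of the $\pm v_j$. Thus $|\nabla q|\le\sqrt T$.

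Given $Z_0$, the summands are independent and identically distributed. Unconditionally, each argument of $\nabla q$ has the law of $\omega\vartheta+Z$, with $\omega$ uniform and independent of $Z$. Write $\sigma_\omega=(1-\omega^2\epsilon^2)^{1/2}\ge1/2$.

(a) For every $x$ and every score $a$, Gaussian integration by parts gives
$$\langle\mathbb E\nabla q(x+\sigma_\omega Z),a\rangle=\sigma_\omega^{-1}\mathbb E\big[\{q(x+\sigma_\omega Z)-\tfrac12\}a^\top Z\big]\le|a|.$$
Hence $|\mathbb E(g\mid Z_0)|\le1$. Since $\mathbb E|g-\mathbb E(g\mid Z_0)|^2\le T/b\le\eta^8$, Markov's inequality proves (a).

(b) Put $f_\omega(z)=q(\omega\vartheta+z)$, and let a dot denote differentiation in the subscript. The map $\omega\mapsto f_\omega(z)$ is unimodal with values in $[0,1]$. Therefore
$$\int_0^1|\dot f_\omega(z)|\,d\omega\le2,\qquad|\dot f_\omega|\le2T,\qquad\int_0^1\dot f_\omega(z)^2\,d\omega\le4T.\tag{4}$$
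In particular, $\mathbb E\operatorname{Var}(g^\top\vartheta\mid Z_0)\le4T/b$. Differentiating $U_{\epsilon\omega}f_\omega$ in $\omega$ shows that, as functions of $Z_0$,
$$\mathbb E(g^\top\vartheta\mid Z_0)=-\int_0^1U_{\epsilon\omega}\dot f_\omega\,d\omega=\bar q(0)-U_\epsilon f_1+\epsilon\int_0^1\dot U_{\epsilon\omega}f_\omega\,d\omega .$$
The operator $U_\rho$ multiplies Hermite components of degree $k$ by $\rho^k$. So $\|U_\epsilon f_1-\bar q(\vartheta)\|_2\le\epsilon$, and $\|\dot U_\rho\|_{2\to2}=\max_{k\ge1}k\rho^{k-1}=1$ for $\rho\le1/2$. The conditional mean is thus within $2\epsilon$ of $\bar q(0)-\bar q(\vartheta)$ in $L^2$, which proves (b).

(c) Let $h=-\log\bar q(\mu)=-\log\bar q(-\mu)$. Every differentiable log-concave $H$ with values in $(0,1]$ satisfies
$$-\nabla H(y)^\top(y'-y)\le H(y)\log\frac{H(y)}{H(y')}\le\log\frac1{H(y')}.\tag{5}$$

To bound the conditional mean, take $H=\mathbb Eq(\cdot+\sigma_\omega Z)$, which is log-concave by (F4). With $y=\omega\vartheta+\omega\epsilon Z_0$ and $y'=\pm\mu+\omega\epsilon Z_0$, inequality (5) gives
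$$|\nabla H(y)^\top\mu|\le|\nabla H(y)^\top\vartheta|+\sum_\pm\log\frac1{U_{\omega\epsilon}[q(\pm\mu+\cdot)](Z_0)}.$$
By (F2) and Jensen's inequality, each logarithm has expectation at most $2h$. Integrating over $\omega$ and using (4), we get $\mathbb E|\mathbb E(g^\top\mu\mid Z_0)|\le2+4h$.

To bound the conditional variance, let $D_\pm=\{z':q(\pm\mu+z')\ge e^{-h}/2\}$. Each of these sets has Gaussian measure at least $e^{-h}/2$. Let $d_\pm(z)$ be the $|\cdot|_*$-distance from $z$ to $D_\pm$, attained at $z_\pm$. Apply (5) to $q$, with $y=\omega\vartheta+z$ and $y'=\pm\mu+z_\pm$:
$$|\nabla q(\omega\vartheta+z)^\top\mu|\le h+1+|\dot f_\omega(z)|+\sqrt T\max_\pm d_\pm(z).$$
By (4) and (F3), the second moment of the left side is at most $CT(1+h)^2$. Hence $\mathbb E\operatorname{Var}(g^\top\mu\mid Z_0)\le C(1+h)^2T/b$, and (c) follows. ∎

**Lemma A.2.** *Condition on a run through Step 2 of some round, with no failure or abort so far. For $j\in A$, the bounds of Lemma A.1 hold for $g_j$ with their right sides doubled, where $\vartheta=\kappa_j\Sigma v_j$ for some $\kappa_j\in[1,2]$.*

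**Proof.** We have $\max_l|v_l|^2\le4T$, $\epsilon_j\le3\eta^4$ and $v_j\ne0$. In Step 3, write $Z_i=\xi_i\Sigma v_j/|v_j|+Z_i^\perp$, where $\xi_i=v_j^\top Z_i/|v_j|$ is standard normal and independent of $Z_i^\perp$. Then
$$W_j=\|\xi\|_2\,\Sigma v_j/|v_j|+Z^\perp,$$
where $Z^\perp$ is independent of $\xi$ and distributed as $Z_1^\perp$. Consequently $\epsilon_jW_j=\vartheta+\epsilon_jZ_0$, with
$$\kappa_j=\frac{\sqrt2\,|v_j|_{\rm e}}{|v_j|}\in[1,2],\qquad Z_0=\big(\|\xi\|_2-\sqrt{b-1}\big)\frac{\Sigma v_j}{|v_j|}+Z^\perp .$$
Here $|v_j|_{\rm e}$ is the estimate from Step 1, so $|\vartheta|_*^2=2|v_j|_{\rm e}^2\le4T$.

The $\chi_b$ density has mode $\sqrt{b-1}$, and its logarithm has second derivative at most $-1$. Its maximum tends to $\pi^{-1/2}$ by Stirling's formula. For large $b$, the density of $\|\xi\|_2-\sqrt{b-1}$ is therefore at most twice the standard normal density. So the law of $Z_0$ is at most twice $N_p(0,\Sigma)$, and Lemma A.1 applies. ∎

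**Lemma A.3.** *If $s>r(\Sigma)$, the probability that $\mathcal G$ holds and run $s$ is not complete is at most $0.01$.*

**Proof.** Put $w_j=\exp(|v_j|^2/2+\eta^2m_j)$. Condition on the start of a round, with no failure so far in this run and with $\max_j|v_j|^2\le T$. Let $w_j'$ be the weights after the round, set to zero if an estimate of this run fails during it. Without a failure, the round cannot abort. We claim that
$$\mathbb E\sum_jw_j'\le e^{5\eta^3}\sum_jw_j.\tag{6}$$

*Indices outside $A$.* Let $R_j$ be the error of $\langle u_j,v_j\rangle_{\rm e}$ in Step 1. Since $|u_j|^2\le2$ and $s\ge1$,
$$w_j'\le w_j\exp(4\eta^3+|R_j|)\qquad(j\notin A).\tag{7}$$

*The function $q$ detects much of $A$.* Suppose $A$ is nonempty, and condition also on Steps 1 and 2, without failure. Define
$$w_A=\sum_{j\in A}w_j,\qquad\pi_j=w_j/w_A,\qquad\beta=\sum_{j\in A}\pi_j1\{|R_j|>1\}.$$
Then $\ell=B/w_A$ is the likelihood ratio, against the law of $Z$, of the mixture that gives weight $\pi_j/2$ to each shift $\pm\Sigma v_j$. If $j\in A$ and $|R_j|\le1$, then
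$$\|\Sigma v_j\|_{\rm std}\ge\langle u_j,v_j\rangle/|u_j|\ge(3s-1)/\sqrt2\ge s.$$
The definition of $r(\Sigma)$ now gives $\mathbb E\min\{1,\ell(Z)\}\le0.01+\beta$. Since $\mathbb E\max\{1,\ell\}\le2$, the Cauchy–Schwarz inequality yields $(\mathbb E\sqrt\ell)^2\le2(0.01+\beta)$.

Put $\tau'=\tau/w_A$. By (3), $\sqrt{\tau'}\le3\mathbb E\sqrt\ell$. Hence
$$\sum_{j\in A}\pi_j\bar q(\Sigma v_j)=\mathbb E\frac{\ell\tau'}{\ell+\tau'}\le\tfrac12\sqrt{\tau'}\,\mathbb E\sqrt\ell\le0.03+3\beta.$$
The set $A'=\{j\in A:\bar q(\Sigma v_j)\le1/12\}$ therefore has $\pi(A')\ge1/2-36\beta$. On the other hand, (3) gives $\bar q(0)\ge1/6$.

*Detection lowers the weights.* Let $R_j'$ be the error of $\langle g_j,v_j\rangle_{\rm e}$ in Step 5 if $|g_j|\le4$, and zero otherwise. Define
$$E_j=\{|g_j|\le2,\ \langle g_j,v_j\rangle\ge1/32,\ |R_j'|\le1/32\}.$$
Because $\bar q$ is even and log-concave, $\bar q(0)-\bar q(\kappa_j\Sigma v_j)\ge1/12$ for $j\in A'$. By Lemma A.2 and Chebyshev's inequality, $|g_j|\le2$ and $\kappa_j\langle g_j,v_j\rangle\ge1/16$, except with probability $C\eta^8$. Together with (2), this gives $\mathbb P(E_j)\ge1/2$ for $j\in A'$.

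Without a failure, $\eta g_j$ is subtracted only when $|g_j|\le4$ and $\langle g_j,v_j\rangle\ge-|R_j'|$, and it is always subtracted on $E_j$. Thus, in all cases,
$$w_j'\le w_je^{9\eta^2}\big\{e^{|R_j'|}-(1-e^{-\eta/32})1_{E_j}\big\}\qquad(j\in A).$$
Taking conditional expectations and using (2), we obtain, for small $\eta$,
$$\mathbb E\sum_{j\in A}w_j'\le w_Ae^{9\eta^2}\Big\{1+C\eta^4-\frac\eta{128}\Big(\frac12-36\beta\Big)\Big\}\le w_A(1+\beta)\le\sum_{j\in A}w_je^{|R_j|}.$$
Combine this with (7), and average over Step 1 using (2). This proves (6).

*Completion.* Let $S_t=e^{-5\eta^3t}\sum_jw_j$ after round $t$. Set it to zero after a failure, and stop it once it exceeds $100p$. As long as $0<S_t\le100p$,
$$|v_j|^2/2+\eta^2m_j\le\log(100p)+5\eta^3T\le\eta^2T/2,$$
so $|v_j|^2\le T$ and $m_j\le T/2$. By (6), $S_t$ is a nonnegative supermartingale with $S_0\le p$. It exceeds $100p$ with probability at most $0.01$. If it does not, and $\mathcal G$ holds, the run is complete. ∎

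**Lemma A.4.** *At every $\Sigma$, the basic test has size at most $1/4$. Its type II error is at most $1/4$ whenever $\|\theta\|_{\rm std}\ge Cr(\Sigma)$.*

**Proof.** *Size.* Condition on all runs, assume $\mathcal G$, and suppose that a run is selected. Its final scores satisfy $|v_j|^2\le4T$. So the second condition in (1) has null probability at most $2pe^{-T/8}\le0.01$.

The set $K_t=\{q_t\ge1/2\}$ has Gaussian measure at least $1/3$. Let $N_t$ count the points $Y/2+\sqrt3Z_i/2$ that fall in $K_t$. Given $Y$, it is binomial with success probability $U_{1/2}1_{K_t}(Y)$. By (F2),
$$\mathbb E\frac b{N_t+1}\le\mathbb E\frac1{U_{1/2}1_{K_t}(Y)}\le9.$$
With probability at least $0.9$, we thus have $T^{-1}\sum_tb/(N_t+1)\le90$. Since $b>90T$, every $N_t$ is then positive, and $1/Q_t\le4b/(N_t+1)$. By Jensen's inequality, the first statistic in (1) is at most $\log360<6$. Including $\mathbb P(\mathcal G^c)$, the size is at most $0.12$.

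*Power.* Fix $j$ attaining $\|\theta\|_{\rm std}$, and let $s_0$ be the power of two in $(r(\Sigma),2r(\Sigma)]$. By Lemma A.3, with probability at least $0.98$, the event $\mathcal G$ holds and a run $s\le s_0$ is selected.

For any run, put $h_t=-\log\bar q_t(\theta/2)\ge0$. Given all runs, $\mathbb E(Q_te^{h_t})=1$ for the selected one, and
$$\log(1/Q_t)\ge h_t-Q_te^{h_t}.$$
If the selected run has $\sum_th_t>16T$, Markov's inequality shows that the first condition in (1) holds with conditional probability at least $0.9$.

It remains to treat $\sum_th_t\le16T$. In a fixed run $s$, let $g_{j,t}$ be the score $g_j$ of round $t$. Let $J_t$ indicate that $j\in A$ in that round, that $\sum_{t'\le t}h_{t'}\le16T$, and that the run has had no failure or abort through Step 2. This indicator is determined before Step 3. Lemma A.2, with $\mu=\theta/2$, gives
$$\mathbb E\sum_tJ_t|g_{j,t}^\top\theta|\le C\,\mathbb E\sum_tJ_t(1+h_t)\le17CT.$$
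Apply Markov's inequality to each run and sum the resulting geometric series. For a large universal $C_1$, with probability at least $0.99$,
$$\sum_tJ_t|g_{j,t}^\top\theta|\le C_1Ts_0/s\qquad\text{in every run }s\le s_0.$$

In the selected run, $\eta^3u_j/s$ was added to $v_j$ at least $T/2$ times. Also $|u_j^\top\theta|\ge\|\theta\|_{\rm std}/\sqrt2$. When $\sum_th_t\le16T$, the final score therefore satisfies
$$|v_j^\top\theta|\ge\frac Ts\Big(\frac{\eta^3}3\|\theta\|_{\rm std}-C_1s_0\Big)\ge2T,$$
provided that $\|\theta\|_{\rm std}\ge6\eta^{-3}(C_1+2)r(\Sigma)$. The second condition in (1) then holds with conditional probability at least $0.99$. The type II error is at most $0.02+0.01+0.1$. ∎

### A.2 Proofs of results in Section 2

**Proof of Theorem 2.1.** For (i), let the first $\delta$ observations have mean $\Delta$ and the others have mean zero. The statistic $\delta^{-1/2}\sum_{i\le\delta}X_i\sim N_p(\sqrt\delta\Delta,\Sigma)$ is sufficient. The claim follows from the definition of $r(\Sigma)$.

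For (ii), we first reduce the errors of the basic test. Let $k=\lceil8\log(2/\alpha)\rceil$. An orthogonal transformation of $Y$ and $k-1$ reference vectors gives $k$ independent $N_p(\theta/\sqrt k,\Sigma)$ vectors. Apply an independent basic test to each, and take a majority vote. By Lemma A.4 and Hoeffding's inequality, both errors are at most $\alpha/2$ when $\|\theta\|_{\rm std}^2\ge Ckr^2(\Sigma)$. This uses $O(k\log^2p)$ reference vectors.

Now take
$$Y=(2\delta)^{-1/2}\Big(\sum_{i>n-\delta}X_i-\sum_{i\le\delta}X_i\Big)\sim N_p\big(\sqrt{\delta/2}\,\Delta,\Sigma\big).$$
Within the first $\lfloor n/2\rfloor$ observations, form $\lfloor n/2\rfloor-2$ orthonormal contrasts orthogonal to the contrast defining $Y$. Do the same within the last $\lfloor n/2\rfloor$ observations. Each collection is independent of $Y$.

Under the null hypothesis, both collections consist of valid reference vectors. Under a single change, at least one does. Run the majority test with each collection, and reject if either rejects. The number of arithmetic operations is polynomial in $n$ and $p$. ∎

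**Proof of Proposition 2.2.** (i) Let $\Gamma=[F,D^{1/2}]$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^{d+p}$. From $Y\sim N_p(\theta,\Sigma)$, form
$$\xi=\Gamma^\top\Sigma^{-1}Y+(I-\Gamma^\top\Sigma^{-1}\Gamma)\zeta\sim N_{d+p}(\nu,I),\qquad\Gamma\nu=\theta.$$
Split $\xi=(\xi',\xi'')$ and $\nu=(\nu',\nu'')$ accordingly. Then $\|\theta\|_{\rm std}\le\|\nu'\|_2+\|D^{1/2}\nu''\|_{\rm std}$. The chi-square test on $\xi'$ detects $\|\nu'\|_2^2\ge C\sqrt d$. The Bonferroni test on $D^{1/2}\xi''$ detects $\|D^{1/2}\nu''\|_{\rm std}^2\ge C\gamma\log p$. Combining the two tests proves (i).

(ii) The mxPBF is an increasing function of the largest squared two-sample $t$-statistic over coordinates and window positions. Suppose the jump is in coordinate 1, and use the same noise under both hypotheses.

By Sudakov's inequality, Gaussian concentration and (F1), the maximum over coordinates $j\ge2$ exceeds $c\log p$ with probability tending to one. In coordinate 1, the standardized numerators are uniformly $O_P(1)+O(\sqrt n\psi)$, by Kolmogorov's maximal inequality. The standardized variance estimates are uniformly bounded below, except with probability $O(ne^{-cn_w})$, because a shift only increases them stochastically. Thus coordinate 1 contributes $o_P(\log p)$, and the two values of the mxPBF coincide with probability tending to one. ∎

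**Proof of Theorem 2.3.** Let $d=4n+\lceil C_2\log p\rceil$ with $C_2$ large. Draw a $p\times d$ matrix $F$ with independent $N(0,1/d)$ entries, and set
$$\Sigma_F=FF^\top+I_p/\log p.$$
With probability at least $1-1/p$, every entry of $\Sigma_F-I_p$ is at most $1/3$ in absolute value. Call such $F$ good. For good $F$, the correlations lie in $[-1/2,1/2]$, and Proposition 2.2(i) gives $r^2(\Sigma_F)\le C\sqrt d$.

The null data matrix can be written as $GF^\top+E/\sqrt{\log p}$, where $G\in\mathbb R^{n\times d}$ and $E\in\mathbb R^{n\times p}$ have independent standard normal entries. Condition on $G$ and integrate out $F$. The $p$ columns are then independent $N_n(0,V)$ vectors, with
$$V=GG^\top/d+I_n/\log p.$$
The smallest singular value of $G$ is at least $\sqrt d-\sqrt n-x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=\sqrt d/4$ gives $V\succeq I_n/16$, except with probability $e^{-d/32}$.

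Under the alternative, add a constant $a$ to the first $\delta$ entries of a uniformly chosen column, where $\delta a^2=(\log p)/32$. For good $F$, the squared standardized jump is at least $3a^2/4\ge\psi^2$. Given $G$ with $V\succeq I_n/16$, the chi-square divergence from the null is at most
$$(e^{16\delta a^2}-1)/p\le p^{-1/2}.$$
The two mixtures are therefore within $e^{-d/32}+p^{-1/4}/2$ in total variation. For any test, the total error integrated over good $F$ is at least $1-e^{-d/32}-p^{-1/4}/2-2/p\ge1/2$. Hence some good $F$ has total error at least $1/2$. ∎

**Proof of Theorem 2.4.** The first block contains no change. Its contrasts are valid reference vectors, independent of all block means.

If $I_{l-1}\cup I_l\cup I_{l+1}$ contains no change point, then $\mathbb EY_l=0$. If $I_l$ contains one, then $\|\mathbb EY_l\|_{\rm std}^2\ge n_w\psi^2/2$. By a union bound, with probability at least $1-\alpha$, every block containing a change point is rejected, and any other rejected block is adjacent to such a block.

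Blocks containing different change points have indices at least four apart. Each change point therefore produces exactly one group, whose rounded midpoint is within $n_w$ of it. ∎

### A.3 Proof of the theorem in Section 3

**Proof of Theorem 3.1.** *A prior on directions.* The Euclidean unit vectors $a_j=\Sigma^{1/2}e_j/\sigma_{jj}^{1/2}$ satisfy $\|a_i\pm a_j\|_2^2\ge c_0$ for $i\ne j$. Let $G\sim N_p(0,I)$, and let $m$ be the median of $\max_j|a_j^\top G|$. Sudakov's inequality and the equivalence of mean and median for Gaussian norms (Ledoux and Talagrand, 1991, Chapter 3) give $m^2\ge cc_0\log p$.

Partition the event $\{\max_j|a_j^\top G|\ge m\}$ into $2p$ cells, according to the maximizing index and its sign. Discard the cells of probability less than $1/(8p)$. The remaining cells have total probability at least $1/4$. Choose one of them, $S$, with probability proportional to $\mathbb P(S)$, and set $\xi=\mathbb E(G\mid S)$.

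The vector $\xi$ is symmetric in law, and $\max_j|a_j^\top\xi|\ge m$. Jensen's inequality gives $e^{\|\xi\|_2^2}\le e^{\|\xi\|_2^2/2}/\mathbb P(S)$, so $\|\xi\|_2^2\le2\log(8p)\le8\log p$. It also gives, for every $x\in\mathbb R^p$,
$$\mathbb Ee^{x^\top\xi}=\mathbb E\cosh(x^\top\xi)\le1+4\big(e^{\|x\|_2^2/2}-1\big)\le e^{2\|x\|_2^2}.\tag{8}$$

*Separation.* Put $\lambda=1/(16\sqrt{\delta\log p})$ and
$$\Sigma'=\Sigma^{1/2}(I+\lambda\xi\xi^\top)\Sigma^{1/2}.$$
Since $\lambda\|\xi\|_2^2\le1/2$, we have $\Sigma\preceq\Sigma'\preceq2\Sigma$. Some variance is multiplied by a factor in $[1+\lambda m^2,3/2]$. Therefore
$$\mathcal D(\Sigma,\Sigma')\ge\lambda^2m^4/4\ge cc_0^2\log p/\delta.$$

*Indistinguishability.* Let $\xi'$ be an independent copy of $\xi$, and let $\zeta\sim N(0,1)$ be independent of both. A Gaussian integral, as in Berthet and Rigollet (2013, Lemma 5.1), shows that the chi-square divergence of the mixture of the $P_{\Sigma'}$ from $P_\Sigma$ satisfies
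$$1+\chi^2=\mathbb E\{1-\lambda^2(\xi^\top\xi')^2\}^{-\delta/2}\le\mathbb Ee^{\delta\lambda^2(\xi^\top\xi')^2}=\mathbb Ee^{\sqrt{2\delta}\,\lambda\zeta\,\xi^\top\xi'}\le\mathbb Ee^{\zeta^2/8}=\frac2{\sqrt3}.$$
The last inequality applies (8) conditionally on $(\zeta,\xi')$. The total variation distance is at most $\sqrt{\chi^2}/2<1/5$, which proves the theorem. ∎
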